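# High-Dimensional Multivariate Time Series With Unmonitored Components: When Do Long-Distance Edges Contradict a Short Radius?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector autoregressions fitted to monitoring networks often contain edges between distant monitors, although the underlying dynamics are believed to be local. We ask whether unmonitored components can account for such edges, and show that the answer depends on the dimension of the space. In three or more dimensions, every stable Gaussian vector autoregression is the exact law of the monitored part of a short-radius process, with density, variances and coefficients that stay bounded however far apart the monitors are. In one and two dimensions this is impossible unless the monitored series are independent, because a short radius implies a testable inequality between their auto- and cross-correlations. In the plane, the least cost of reproducing dependence at distance $R$ lies between two powers of $\log R$. The same threshold decides whether the marginal spectral densities control the stability of the whole process.

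## 1 Introduction

Spatial structure is a common means of making high-dimensional time series tractable. Basu and Michailidis (2015) derived error bounds for sparse vector autoregressive processes in terms of spectral measures of stability. Guo et al. (2016) studied banded transition matrices, and Zheng and Cheng (2021) general linear restrictions. Schweinberger, Babkin and Ensor (2015) placed the components in $\mathbb R^d$ and based estimation on the *radius* of the process, the length of its longest edge. They were motivated by Ozone data, for which $\ell_1$-penalized least squares connects monitors more than 2,000 miles apart, while scientific evidence suggests a radius of at most 250 miles.

These authors regard such edges as contradicting science, and they also warn that omitted monitors can create them. We ask how far the second explanation can go: *which laws can distant monitors have, if they are components of a process with short radius?* The finite speed of transport does not settle the question, because an unmonitored common cause may have reached all monitors long after it arose.

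The dimension $d$ plays no part in the theory of Schweinberger et al., but it decides the answer. Let $K$ bound the density of the components, their variances relative to their error variances, and their coefficients. Up to constants, we prove the following.

| Dimension | Least $K$ that reproduces a given dependence at distance $R$ | Largest norm of the spectral density matrix when its diagonal is also at most $K$ |
|---|---|---|
| $d=1$ | between $R^{1/4}$ and $R^2$ | at most $K^{36}$ |
| $d=2$ | between $(\log R)^{1/4}$ and $(\log R)^{24}$ | between $\exp(cK^{1/12})$ and $\exp(CK^4)$ |
| $d\ge3$ | bounded | unbounded |

It is well known that omitted variables distort autoregressions (Lütkepohl, 1982; Geiger et al., 2015), but those works do not constrain the omitted variables by geometry. The closest work on the role of dimension assumes homogeneous dynamics. Bamieh et al. (2012) bound the coherence of spatially invariant networks. Jiradilok and Mossel (2024) study noisy averaging with equal weights on layered grids. In their critical models, one distant node retains a signal supplied on a whole hyperplane exactly when the grid has at least four dimensions, and a signal supplied at one point is lost in every dimension. Our inequalities require no homogeneity, symmetry or sign condition, and our construction transmits from one point in three dimensions.

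Section 2 states the model and Section 3 outlines the construction. The results are presented in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Vector autoregressive processes with unmonitored components

We consider stable, stationary processes with finitely many components,
$$X(t)=\sum_{l=1}^L A_l\,X(t-l)+e(t),$$
where the errors are independent, centered and Gaussian. Like Schweinberger et al., we take the error covariance matrix to be diagonal. We rescale the components so that it is the identity. Then $\operatorname{Var}X_i(t)$ is the ratio of the variance of component $i$ to its one-step prediction error variance.

### 2.1 Additional structure

The components have positions in $\mathbb R^d$, not necessarily distinct. We use the radius as the unit of length, so $A_l(i,j)=0$ whenever $\operatorname{dist}(i,j)>1$. Write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix and $\|\cdot\|_2$ for its spectral norm.

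*Assumption 1.* Every closed ball of radius $r\ge1$ contains at most $Kr^d$ components.

*Assumption 2.* $\operatorname{Var}X_i(t)\le K$ for all $i$, and $1+\sum_l l\,\|A_l\|_\infty\le K$.

Let $\mathscr P_d(K)$ be the class of all such processes, of any order and with any number of components.

For first-order processes the coefficient bound is almost redundant. A row of $A_1$ has at most $K$ non-zero entries, and its squared norm is at most the variance of the component. The other conditions therefore give $\|A_1\|_\infty\le K$.

### 2.2 Reproducing the monitored series

A *target* is any stable Gaussian vector autoregressive process $Y$ with $m$ components and positive-definite error covariance matrix. Its components are assigned to positions $z_1,\dots,z_m\in\mathbb R^d$, and its edges may have any length.

We say that $X$ *reproduces* $Y$ if $X$ has components at $z_1,\dots,z_m$ which, after multiplication by positive constants, have the same joint law as $Y$ over all times. The *cost* of the target is
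$$K_d(Y,z)=\inf\{K:\text{ some }X\in\mathscr P_d(K)\text{ reproduces }Y\}.$$

## 3 Two-step construction

### 3.1 Step 1

We write the target, in law, as
$$Y(t)=M\xi(t)+\sigma\,\eta(t).\tag{1}$$
Here $\xi$ is a stable first-order process with identity error covariance matrix, $\eta$ is independent standard Gaussian white noise, and $\sigma>0$. We place the components of $\xi$ at one unmonitored location.

### 3.2 Step 2

Each coordinate of $M\xi$ is sent to its monitor with the same delay. The noise collected on the way supplies the second term of (1).

A *relay of depth $D$ and size $\kappa$* is a first-order process with identity error covariance matrix whose components are arranged in layers $0,\dots,D$ and have transverse positions in $\mathbb R^{d-1}$. Layer $0$ consists of one component, the *input*. The *gain* of a component is the sum, over all paths to it from the input, of the products of the coefficients. We require:

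1. Every edge leads from one layer to the next and joins transverse positions at most $1/2$ apart.
2. A transverse ball of radius $r\ge1$ contains at most $\kappa r^{d-1}$ components of each layer.
3. All variances and squared gains are at most $\kappa$.
4. One component of layer $D$, the *output*, has gain $1$. The input and the output have transverse position $0$.

All paths between two given components of a relay have the same length. Hence every component of a relay is white noise. The difficulty is to keep $\kappa$ small as $D$ grows.

## 4 Theoretical properties

*Notation.* Let $\varphi_1(N)=N$ and $\varphi_2(N)=\log N$. Let $\Lambda_N(i)$ be the largest eigenvalue of the correlation matrix of $X_i(1),\dots,X_i(N)$. Put
$$\mathcal A(\omega)=I-\sum_lA_le^{-\mathrm il\omega},\qquad f(\omega)=\mathcal A(\omega)^{-1}\big(\mathcal A(\omega)^{-1}\big)^*,$$
so that $f/2\pi$ is the spectral density matrix. Recall that $\Lambda_N(i)\le\sup_\omega f_{ii}(\omega)/\operatorname{Var}X_i(t)$. The letters $c,C$ denote positive absolute constants, and $c_Y,C_Y$ depend only on the target.

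The first result constrains two monitored series, whatever the unmonitored ones do.

**Theorem 1.** *Let $d\le2$, $X\in\mathscr P_d(K)$ and $N\ge4$. If $\operatorname{dist}(i,j)\ge2N$, then for every lag $h$,*
$$|\operatorname{Corr}(X_i(t+h),X_j(t))|\le32K^2\sqrt{\frac{\max\{\Lambda_N(i),\Lambda_N(j)\}}{\varphi_d(N)}}.\tag{2}$$

**Corollary 1.** *Let $d\le2$, and let two components of a target $Y$ have a non-zero cross-correlation at some lag. For every $K\ge1$ and $\alpha>0$, there are $R_0$ and $T$ with the following property. If the two monitors are at least $R_0$ apart, a test based on $T$ consecutive observations of them distinguishes $Y$ from all processes in $\mathscr P_d(K)$, however rescaled, with both error probabilities at most $\alpha$.*

*Remark 1. Persistence.* Inequality (2) says that distant series can be strongly correlated only if at least one of them is strongly autocorrelated. The unmonitored series may be arbitrarily persistent. Some allowance for persistence is to be expected, since long-range order has been reported in planar systems under shear (Nakano et al., 2021).

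The second result shows that no such restriction exists in three dimensions, and that the logarithm in (2) cannot be replaced by a power of $N$.

**Theorem 2.** *Let $Y$ be a target and $R\ge8$.*

*(a) If all distances between $z_1,\dots,z_m$ are at most $R$, then*
$$K_d(Y,z)\le\begin{cases}C_Y\,R^2&d=1,\\ C_Y\,(\log R)^{24}&d=2,\\ C_Y&d\ge3.\end{cases}$$
*The reproducing process can be taken to be of first order.*

*(b) If $d\le2$ and two components of $Y$ with a non-zero cross-correlation are at least $R$ apart, then $K_d(Y,z)\ge c_Y\,\varphi_d(R)^{1/4}$.*

*Remark 2. Exact reproduction.* In three dimensions, the monitors may follow a first-order autoregression with a coast-to-coast edge and independent residuals, although the process has radius one and bounded cost. No amount of data from those monitors reveals the difference.

We turn to the case in which all components, monitored or not, have short memory. Let $\mathscr Q_d(K)$ consist of the processes in $\mathscr P_d(K)$ with $f_{ii}(\omega)\le K$ for all $i$ and $\omega$.

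**Theorem 3.** *(a) Let $d\le2$. Put $B=CK^{36}$ if $d=1$ and $B=\exp(CK^4)$ if $d=2$. Every $X\in\mathscr Q_d(K)$ satisfies $\sup_\omega\|f(\omega)\|_2\le B$. Moreover, for every set $\mathscr O$ of monitored components and every $n\ge1$, the coefficients $\beta_{l,j}$ of the best linear predictor of $X_i(t)$ from $\{X_j(t-l):j\in\mathscr O,\ 1\le l\le n\}$ satisfy*
$$\Big(\sum_l\beta_{l,j}^2\Big)^{1/2}\le B\exp(-\operatorname{dist}(i,j)/B).$$

*(b) Let $K\ge C$. Then $\mathscr Q_2(K)$ contains a process with $\sup_\omega\|f(\omega)\|_2\ge\exp(cK^{1/12})$. If $d\ge3$, this norm is unbounded over $\mathscr Q_d(K)$.*

*Remark 3. Comparison in terms of stability.* Basu and Michailidis (2015) measure the stability of a process by $\mathcal M(f)=\sup_\omega\|f(\omega)\|_2/2\pi$, and that of its single components by $\mathcal M(f,1)\le\mathcal M(f)$. Theorem 3 shows that, on $\mathscr P_d(K)$ with $K\ge C$, a reverse bound free of the number of components exists exactly when $d\le2$. On $\mathscr Q_d(K)$ with $d\le2$, the quantities in their deviation bound (2.11) satisfy $\mu_{\min}(\mathcal A)\ge1/B$ and $\mu_{\max}(\mathcal A)\le K^3$.

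## 5 Discussion

Long-distance edges between short-memory series can refute a short radius if the whole system, including its unmonitored part, is planar and of bounded cost. They cannot do so in three dimensions once the admissible cost exceeds a constant depending on the target. This remains true if the monitors themselves lie in a plane, as ground stations do.

These are statements about scaling. The Ozone network spans only about ten radii, a distance at which (2) has no numerical force. The relays are purpose-built and are not proposed as models of the atmosphere.

We have not determined the exact power of $\log R$ in the plane. Also, $C_Y$ grows with the number of monitors. It would be useful to know whether this growth can be avoided for sparse targets.

## Appendix: Proofs

### A.1 Proof of Theorem 1 and Corollary 1

The proof rests on two lemmas. The first supplies the slowly varying cutoff familiar from proofs of the theorem of Mermin and Wagner (1966).

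**Lemma 1.** *Let $d\le2$, let $i$ be a component, and let $J\ge1$ be an integer. Put $r=J$ if $d=1$ and $r=2^J$ if $d=2$. There are numbers $\psi_x\in[0,1]$, with $\psi_i=1$ and $\psi_x=0$ for $\operatorname{dist}(i,x)\ge r$, such that*
$$\sum_x\psi_x^2\le Kr^d,\qquad\sum_x\delta_x^2\le\frac{12K}{J},\qquad\text{where }\delta_x=\max_{y:\operatorname{dist}(x,y)\le1}|\psi_y-\psi_x|.$$

*Proof.* The first bound follows from Assumption 1. If $d=1$, take $\psi_x=(1-\operatorname{dist}(i,x)/J)_+$. Then $\delta_x\le J^{-1}\mathbb 1\{\operatorname{dist}(i,x)\le2J\}$, so $\sum_x\delta_x^2\le2K/J$.

If $d=2$, take $\psi_x=J^{-1}\sum_{n=1}^J(1-2^{-n}\operatorname{dist}(i,x))_+$. Then $\delta_x\le J^{-1}\sum_n2^{-n}\mathbb 1\{\operatorname{dist}(i,x)\le2^{n+1}\}$, and
$$\sum_x\delta_x^2\le\frac{4K}{J^2}\sum_{n,n'=1}^J2^{-|n-n'|}\le\frac{12K}{J}.\qquad\square$$

**Lemma 2.** *Let $N\ge4$. Take $J=N$ if $d=1$ and $J=\lfloor\log_4N\rfloor$ if $d=2$, and let $r$ be as in Lemma 1. Let $\widetilde X$ be the part of $X$ generated by the errors of components at distance at least $r$ from $i$. Then*
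$$\operatorname{Var}\widetilde X_i(t)\le\frac{88K^4\Lambda_N(i)}{J}\operatorname{Var}X_i(t).$$

*Proof.* Since the errors are independent, every component of $\widetilde X$ has variance at most $K$. Wherever $\psi_x\ne0$, component $x$ of $\widetilde X$ satisfies the recursion without an error term.

Let $\chi(t)=\sin(\pi t/(N+1))$ for $1\le t\le N$, and $\chi(t)=0$ otherwise. Put
$$F_x(t)=\chi(t)\,\psi_x\,\widetilde X_x(t),\qquad u(t)=F(t)-\sum_lA_lF(t-l).$$
Then, for every $x$,
$$u_x(t)=\sum_{l,y}A_l(x,y)\,[\chi(t)\psi_x-\chi(t-l)\psi_y]\,\widetilde X_y(t-l).$$
The bracket is at most $\pi l\psi_x/N+\delta_x$ in absolute value. By Assumption 2, the standard deviation of $u_x(t)$ is at most $K^{3/2}(\pi\psi_x/N+\delta_x)$. Lemma 1 and $r^d/N^2\le1/N\le1/J$ give
$$\mathbb E\|u(t)\|_2^2\le2(\pi^2+12)K^4/J\le44K^4/J.$$

Let $H$ be the linear map from inputs at times $1,\dots,N$ to component $i$ at those times, when the recursion starts at zero. The vector $(X_i(t))_{t=1}^N$ equals $H(e(t))_{t=1}^N$ plus an independent term. Hence $\|H\|_2^2\le\Lambda_N(i)\operatorname{Var}X_i(t)$.

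Since $F(t)=0$ for $t\le0$, we have $(F_i(t))_{t=1}^N=H(u(t))_{t=1}^N$. Taking expected squared norms and using $\sum_t\chi(t)^2\ge N/2$, we obtain
$$\frac N2\operatorname{Var}\widetilde X_i(t)\le\|H\|_2^2\,\frac{44NK^4}{J}.\qquad\square$$

*Proof of Theorem 1.* Apply Lemma 2 at $i$ and at $j$, obtaining $\widetilde X$ and $\widetilde X'$. As $r\le N$, the series $X_i-\widetilde X_i$ and $X_j-\widetilde X'_j$ are generated by disjoint sets of errors. Thus, at any two times,
$$\operatorname{Cov}(X_i,X_j)=\operatorname{Cov}(\widetilde X_i,X_j)+\operatorname{Cov}(X_i-\widetilde X_i,\widetilde X'_j).$$
Also $\operatorname{Var}(X_i-\widetilde X_i)\le\operatorname{Var}X_i$. By the Cauchy–Schwarz inequality, the absolute correlation is at most
$$2\big(88K^4\max\{\Lambda_N(i),\Lambda_N(j)\}/J\big)^{1/2}.$$
Finally, $J\ge\varphi_d(N)/2.78$. $\square$

*Proof of Corollary 1.* The target has bounded spectral densities, so it violates (2) for some lag $h$ and some $N>\max(|h|,4)$. Put $R_0=2N$. Let $\Gamma$ be the covariance matrix of $N$ consecutive observations of the two target components.

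Near $\Gamma$, both sides of (2) are continuous functions of this matrix, and they are unchanged by rescaling the series. Hence there is $\delta>0$ such that, for every rescaled process in $\mathscr P_d(K)$, some entry of the corresponding matrix differs from that of $\Gamma$ by at least $\delta$.

Decide for $Y$ if all sample second moments, averaged over windows of length $N$, are within $\epsilon$ of $\Gamma$. Under a process in $\mathscr P_d(K)$, one of these differences is a polynomial $Q$ of degree two in Gaussian variables with $\mathbb EQ^2\ge\delta^2$. Carbery and Wright (2001, Theorem 8) show that such polynomials satisfy $\mathbb P(|Q|\le s(\mathbb EQ^2)^{1/2})\le C\sqrt s$ for all $s>0$. The probability of deciding for $Y$ is therefore at most $C\sqrt{\epsilon/\delta}$, for every $T\ge N$.

Choose $\epsilon$ to make this at most $\alpha$. By ergodicity of $Y$, the other error probability is at most $\alpha$ for large $T$. $\square$

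### A.2 Proof of Theorem 2

Four lemmas are required. The first is a standard argument of stochastic realization theory (Lindquist and Picci, 2015), included for completeness.

**Lemma 3.** *Every target has a representation (1).*

*Proof.* Stack the lagged values of $Y$ in $Z(t)$. The companion form is
$$\zeta(t)=\begin{pmatrix}Z(t+1)\\Y(t)\end{pmatrix}=S\,Z(t)+\begin{pmatrix}E\\I\end{pmatrix}e(t),\qquad S=\begin{pmatrix}F\\H\end{pmatrix},$$
where $F$ is stable and $F_0=F-EH$ is nilpotent. Let $\Omega$ be the covariance matrix of the noise term, and put
$$\Delta=\sum_{n\ge0}F_0^n(F_0^n)^\top,\qquad\Omega_\epsilon=\Omega+\epsilon\,[\operatorname{diag}(\Delta,0)-S\Delta S^\top].$$
The kernel of $\Omega$ consists of the vectors $(x,-E^\top x)$. On these, the quadratic form of the bracket equals $x^\top(\Delta-F_0\Delta F_0^\top)x=\|x\|_2^2$. Hence $\Omega_\epsilon$ is positive definite for small $\epsilon>0$.

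Replacing $\Omega$ by $\Omega_\epsilon$ adds $\epsilon\operatorname{diag}(\Delta,0)$ to the stationary covariance matrix of $\zeta(t)$, as substitution in the recursion shows. This leaves $\operatorname{Var}Y(t)$ unchanged. It also preserves
$$\operatorname{Cov}(Y(t+h),Y(t))=HF^{h-1}\operatorname{Cov}(Z(t+1),Y(t)),\qquad h\ge1,$$
and hence the law of $Y$.

Choose $\sigma>0$ so that $\Omega'=\Omega_\epsilon-\operatorname{diag}(0,\sigma^2I)$ is positive definite. Let $\zeta'$ be the process driven by noise with covariance matrix $\Omega'$. Its transition matrix $(S\ \ 0)$ is stable. Its lower block does not feed back, so adding $\sigma\eta$ to that block gives the law of $Y$. Take $\xi=\Omega'^{-1/2}\zeta'$ and $M=(0\ \ I)\,\Omega'^{1/2}$. $\square$

The next construction borrows the ideas of multiplexing (von Neumann, 1956) and of hierarchical simulation by local rules (Gács, 2001).

**Lemma 4.** *For $d\ge3$ there are relays of size $2300$ and arbitrarily large depth.*

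*Proof.* It suffices to treat $d=3$. A *step* is a block-diagonal row-stochastic matrix with blocks of order one or two. Its column sums are at most $2$, and we call it *balanced* if they equal $1$. Let $U_n$ be the $n\times n$ matrix with all entries $1/n$. Put $q=16$ and $b=129$, and note that $b<q^2$.

*Refining a step.* If $P$ is a step, then $P\otimes U_q$ is a product of $b$ steps. At most one of them is unbalanced, and none is if $P$ is balanced.

To see this, recall that any permutation of $n$ consecutive sites is a product of $n$ rounds of disjoint adjacent transpositions (odd–even transposition sort; Knuth, 1998, Section 5.3.4). Each round is a balanced step. We realize $P\otimes I_q$ by interleaving sites within disjoint windows of length $2q$, applying one step, and undoing the interleaving. This takes $4q+1=65$ steps. The matrix $I\otimes U_{16}$ averages over four binary digits in turn. The $n$th digit is treated in the same way within windows of length $2^n$, using $2^{n+1}+1$ balanced steps. These add up to $64$.

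Refining a step $P$ repeatedly, $j$ times, gives a *$j$-block*. It consists of $b^j$ steps, at most one of them unbalanced, and its product is $P\otimes U_{q^j}$. For $j'\le j$, a $j$-block is a concatenation of $j'$-blocks.

*Stages.* Consider the $q-1$ steps on $q$ sites that copy site $1$ to site $2$, then site $2$ to site $3$, and so on. Stage $j\ge0$ is their $j$-fold refinement. It has $15b^j$ steps on $q^{j+1}$ sites, and it gives every site the average of the first $q^j$ sites.

Delete all but the first $q^j$ columns of the first step of stage $j$. Concatenate the stages to obtain matrices $P_1,P_2,\dots$ of compatible orders. If $t$ ends a stage, then $P_t\cdots P_1$ is a column of ones.

*Spreading.* Suppose that step $s+1$ lies in stage $j$ or later and that $t-s\ge2b^j$. Then all entries of $P_t\cdots P_{s+1}$ are at most $2q^{-j}$.

Indeed, factor this product as $M_1M_2M_3$, where $M_2$ is the earliest complete $j$-block in it. The entries of $M_2$ are at most $q^{-j}$, and the row sums of $M_1$ are at most $1$. The steps of $M_3$ lie within one $j$-block, so its column sums are at most $2$. For $j=0$, the bound holds for all $t\ge s$.

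*The relay.* The components of layer $t$ are pairs $(y,y')$ of sites, with transverse position $(y-1,y'-1)/3$. The coefficients from layer $t-1$ to layer $t$ are given by $P_t\otimes P_t$. Edges have transverse length at most $\sqrt2/3$, and a transverse ball of radius $r\ge1$ contains at most $49r^2$ components of a layer. All gains lie in $[0,1]$. Let $D$ end a stage, and take $(1,1)$ as the output.

Fix a component of layer $t$. For $s\le t$, let $j(s)$ be the largest $j$ to which the spreading bound applies. Rows of $P_t\cdots P_{s+1}$ sum to at most $1$, so their squared norms are at most $2q^{-j(s)}$. Layer $s$ therefore contributes at most $4q^{-2j(s)}$ to the variance.

If $j(s)=j$, then either step $s+1$ lies in stage $j$ or $t-s<2b^{j+1}$. The variance is thus at most
$$4(15+2b)\sum_{j\ge0}(b/q^2)^j<2300.\qquad\square$$

In the plane, the signal must spread almost at full speed. We achieve this with geometrically spaced damping rates, a device borrowed from models of seismic attenuation (Liu et al., 1976).

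We use the following result of Wei (2021, Theorem 1.3). Suppose that a square matrix $H$ satisfies $\operatorname{Re}u^*Hu\ge0$ and $\|(H-\mathrm i\lambda I)u\|_2\ge s\|u\|_2$ for all complex vectors $u$ and all real $\lambda$. Then $\|e^{-tH}\|_2\le e^{\pi/2-st}$ for $t\ge0$.

**Lemma 5.** *Let $w\ge4$ be an integer and $p=20w$. There are real $w\times w$ matrices $G_1(x)$, $|x|\le p$, whose convolution powers $G_t$ satisfy, for $0\le t\le2^w$,*
$$\max_x\|G_t(x)\|_2\le\frac{Cw^4}{t+1},\qquad\sum_xG_t(x)_{ww}=1.$$

*Proof.* Let $\Delta=\operatorname{diag}(a_1,\dots,a_w)$, where $a_j=2^{1-j}$ for $j<w$ and $a_w=0$. Let $T$ be the adjacency matrix of the path on $w$ vertices, so that
$$\|T\|_2=2\cos\frac{\pi}{w+1}\le2-w^{-2}.$$
Put $H(\theta)=\Delta+\mathrm i\tau T$ with $\tau=\sin\theta$. Then $\operatorname{Re}u^*Hu\ge0$, and so $\|e^{-tH}\|_2\le1$.

*Resolvent bound.* Let $|\tau|\ge2^{2-w}$, and choose $n<w$ with $|\tau|\le a_n<2|\tau|$. For a unit vector $u$ and real $\lambda$, write $(H-\mathrm i\lambda I)u=\mathrm i\tau g$. With $\mu=\lambda/\tau$,
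$$g=(T-\mu I)u-\mathrm i\Delta u/\tau.$$
We claim that $\epsilon=\|g\|_2\ge1/(25w^4)$. We may assume $\epsilon\le w^{-2}$.

The real part of $u^*g$ gives $|\mu|\le\|T\|_2+\epsilon\le2$. The imaginary part gives $\sum_j(a_j/|\tau|)|u_j|^2\le\epsilon$. In particular, $|u_j|\le\sqrt\epsilon$ for $j\le n$. With $u_0=0$, we have for $n\le j<w$
$$u_{j+1}-\mu u_j+u_{j-1}=h_j,\qquad h_j=g_j+\mathrm ia_ju_j/\tau.$$
Since $a_j<2|\tau|$ in this range, $\|h\|_2\le\epsilon+\sqrt{2\epsilon}\le3\sqrt\epsilon$.

Solve the recursion for $u_j$ in terms of $u_{n-1}$, $u_n$ and $h$. Up to sign, the coefficients are Chebyshev polynomials of the second kind, of degree less than $w$, evaluated at $\mu/2\in[-1,1]$. They are bounded by $w$. Hence, for all $j$,
$$|u_j|\le w\,(2\sqrt\epsilon+3\sqrt{w\epsilon})\le5w^{3/2}\sqrt\epsilon.$$
Summing squares gives $1\le25w^4\epsilon$, as claimed. By Wei's theorem,
$$\|e^{-tH(\theta)}\|_2\le e^{\pi/2}\exp\Big(-\frac{t\,|\sin\theta|}{25w^4}\Big)\qquad\text{if }|\sin\theta|\ge2^{2-w}.\tag{3}$$

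*Truncation.* Define $G_1$ by
$$P(\theta)=\sum_{k=0}^p\frac{(-H(\theta))^k}{k!}=\sum_{|x|\le p}G_1(x)\,e^{\mathrm ix\theta}.$$
The coefficients are real because $\mathrm i\sin\theta=(e^{\mathrm i\theta}-e^{-\mathrm i\theta})/2$. As $\|H\|_2\le3$, we have $\|P-e^{-H}\|_2\le e^33^p/p!\le4^{-w}$. Thus, for $t\le2^w$,
$$\|P^t-e^{-tH}\|_2\le(1+4^{-w})^t-1\le2^{1-w}.$$
Integrate (3), using the bound $1$ where it does not apply. For $1\le t\le2^w$ this gives
$$\|G_t(x)\|_2\le\frac1{2\pi}\int_{-\pi}^{\pi}\|P(\theta)^t\|_2\,d\theta\le C\Big(\frac{w^4}{t}+2^{-w}\Big).$$
This proves the first assertion, the case $t=0$ being immediate. The second holds because $\sum_xG_t(x)=P(0)^t$ and $a_w=0$. $\square$

**Lemma 6.** *For $d=2$ and $w\ge4$ there is a relay of depth $2^w$ and size $Cw^{12}$. Each of its layers contains a component with gain at least $1/(40w)$.*

*Proof.* Layer $0$ is the component $(0,w)$. Layer $t\ge1$ consists of the pairs $(x,j)$ with $|x|\le pt$ and $1\le j\le w$. The coefficient from $(y,j')$ in layer $t-1$ to $(x,j)$ in layer $t$ is $\frac{t+1}{t}G_1(x-y)_{jj'}$.

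No path starting inside this cone can leave it. The transfer from layer $s$ to layer $t$ is therefore exactly $\frac{t+1}{s+1}G_{t-s}(x-y)$. By Lemma 5, all gains are at most $Cw^4$ in absolute value, and some gain in layer $t$ is at least $(t+1)/(2pt+1)\ge1/(2p)$.

Fix a component $(x,j)$ of layer $t$, and put $n_s=\min(s,t-s)+1$. At most $2pn_s$ values of $y$ in layer $s$ can influence it. Moreover,
$$\frac{t+1}{(s+1)(t-s+1)}\le\frac2{n_s}.$$
Its variance is thus at most
$$\sum_{s=0}^t2pn_s\Big(\frac{2Cw^4}{n_s}\Big)^2\le Cw^{10}.$$

Choose as output a component $(x^*,w)$ of layer $D=2^w$ with gain at least $1/(2p)$, and divide its incoming coefficients by that gain. Its variance is then at most $Cw^{12}$. Give $(x,j)$ in layer $t$ the transverse position $(x-tx^*/D)/(4p)$. Edges have transverse length at most $1/2$, and an interval of radius $r$ contains at most $w(8pr+1)$ components of a layer. $\square$

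*Proof of Theorem 2.* (a) Take a relay of depth $D\ge6R$ and size $\kappa$.

- For $d=1$, a chain with all coefficients $1$ gives $\kappa\le CR$.
- For $d=2$, Lemma 6 gives $\kappa\le C(\log R)^{12}$.
- For $d\ge3$, Lemma 4 gives $\kappa=2300$.

It suffices to show that $K_d(Y,z)\le C_Y\kappa^2$.

Place the process $\xi$ of Lemma 3 at $o=z_1-(D/3,0,\dots,0)$, and take $m$ copies of the relay with independent errors. In copy $\nu$, put a component of layer $t$ with transverse position $y$ at
$$o+\frac tD(z_\nu-o)+(0,y).$$
The vector $(z_\nu-o)/D$ has length at most $1/2$ and first coordinate at least $1/6$. Hence all edges have length at most $1$, and a ball of radius $r\ge1$ meets at most $13r$ layers of each copy. Assumption 1 holds with constant $C_Y\kappa$.

Let $v\in[1,\kappa]$ be the variance of the output of the relay. Add the term $(\sqrt v/\sigma)(M\xi(t-1))_\nu$ to the equation of the input of copy $\nu$. The transition matrix is block triangular, with one stable block and one nilpotent block, so the process is stable. The outputs lie at $z_1,\dots,z_m$ and equal
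$$\frac{\sqrt v}{\sigma}\big[M\xi(t-D-1)+\sigma\eta(t)\big],$$
where $\eta$ is standard white noise independent of $\xi$. By (1), the process reproduces $Y$.

By the third property of a relay, all variances are at most $C_Y\kappa v+\kappa\le C_Y\kappa^2$. The coefficient bound follows as in Section 2.1.

(b) Apply Theorem 1 with $N=\lfloor R/2\rfloor$ to any process that reproduces $Y$. At a suitable lag, the left side of (2) is at least $c_Y$, while the eigenvalues on the right are at most $C_Y$. Thus $K^4\ge c_Y\varphi_d(R)$. $\square$

### A.3 Proof of Theorem 3

(a) Apply Lemma 1 with $J=\lceil48K^4\rceil$, and put $\Theta=2Kr^{d/2}$.

*Bounding the inverse.* Fix $\omega$, let $\|u\|_\infty=|u_i|=1$, and put $\epsilon=\|\mathcal Au\|_\infty$. Let $\psi$ be the cutoff centered at $i$, and let $\psi u$ denote the entrywise product. Then $|(\mathcal A(\psi u))_x|\le\epsilon\psi_x+K\delta_x$. Row $i$ of $\mathcal A^{-1}$ has squared norm $f_{ii}\le K$, so
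$$1\le\sqrt K\,\|\mathcal A(\psi u)\|_2\le\epsilon Kr^{d/2}+K^2\sqrt{12/J}\le\frac{\epsilon\Theta}{2}+\frac12.$$
Hence $\|\mathcal A^{-1}\|_\infty\le\Theta$.

*Exponential decay.* We use the weighting argument of Combes and Thomas (1973). Fix $x$, and put $\gamma=1/(4K\Theta)$ and $W=\operatorname{diag}(e^{\gamma\operatorname{dist}(x,\cdot)})$. Then
$$\|W^{-1}\mathcal AW-\mathcal A\|_\infty\le K(e^\gamma-1)\le\frac1{2\Theta}.$$
It follows that $\|W^{-1}\mathcal A^{-1}W\|_\infty\le2\Theta$, and in particular $\sum_y|(\mathcal A^{-1})_{xy}|\,e^{\gamma\operatorname{dist}(x,y)}\le2\Theta$. The triangle inequality for distances now gives $|f_{xy}|\le4\Theta^2e^{-\gamma\operatorname{dist}(x,y)}$. By Assumption 1, for all $x$ and $\omega$,
$$\sum_y|f_{xy}(\omega)|\,e^{3\gamma\operatorname{dist}(x,y)/4}\le C\,\Theta^2K\gamma^{-2}=:Q.\tag{4}$$
Since $f$ is Hermitian, $\|f\|_2\le Q$.

*Prediction coefficients.* The absolute row and column sums of $\mathcal A$ are at most $K$ and $K^2$, respectively. Hence $\|\mathcal A\|_2^2\le K^3$ and $f\succeq K^{-3}I$. The covariance matrix $\Gamma$ of the predictors is block Toeplitz, and its symbol is a principal submatrix of $f$. Thus $\Gamma\succeq K^{-3}I$.

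Put $\gamma'=3\gamma/(8K^3Q)$, and now let $W$ multiply component $j$, at every lag, by $e^{\gamma'\operatorname{dist}(i,j)}$. Convexity gives
$$e^{\gamma's}-1\le\frac{4\gamma'}{3\gamma}\,e^{3\gamma s/4}\qquad(s\ge0).$$
By (4), the absolute row and column sums of $WfW^{-1}-f$ are at most $1/(2K^3)$. The norm of a block Toeplitz matrix is at most the supremum of the norm of its symbol. Therefore $\|W\Gamma W^{-1}-\Gamma\|_2\le1/(2K^3)$, and $\|(W\Gamma W^{-1})^{-1}\|_2\le2K^3$.

The normal equations are $\Gamma\beta=g$, where $g$ lists the covariances of the predictors with $X_i(t)$. Parseval's identity and (4) give $\|Wg\|_2\le Q$. Hence $\|W\beta\|_2\le2K^3Q$.

Both $2K^3Q$ and $1/\gamma'$ are at most $C\Theta^{12}$. Finally, $\Theta\le14K^3$ if $d=1$, and $\Theta\le\exp(CK^4)$ if $d=2$.

(b) Take a relay of size $\kappa$ on its own, and place layer $t$ at first coordinate $t/2$. Its components are white noise, so it belongs to $\mathscr Q_d(6\kappa)$. The entries of the input column of $\mathcal A^{-1}$ have the same moduli as the gains. Thus $\|f(\omega)\|_2$ is at least the sum of the squared gains.

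In Lemma 6 this sum is at least $2^w/(40w)^2$, while $\kappa\le Cw^{12}$. Taking the largest $w$ allowed by $K$ proves the planar bound. In Lemma 4 the size is fixed, and the last layer contains arbitrarily many components with gain $1$. $\square$
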